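# The Price of a Finite Ensemble in Active Learning with Strictly Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large an ensemble is needed by the Bayesian Estimate of Mean Proper Scores (BEMPS) acquisition function. Its convergence theory uses the exact posterior, while its algorithms use $E$ models that are rebuilt after each acquisition. We answer the question for logistic regression with $d$ parameters and $N$ distinct inputs, taking the models to be fresh posterior draws. Any $E\ge2$ gives convergence at rate $1/n$. However, the worst-case ratio of the area under the learning curve to that of the best design is, up to universal constants,
$$1+\frac{d\,\min\{d,\log N\}}{E+\log d}.$$
We also find the exact leading constant when $E$ and $\log N$ are large compared with $\log d$. The results hold for every smooth score with positive curvature, including the logarithmic and Brier scores. Thus rich pools require order $d^2$ members, although order $d$ members already estimate the posterior covariance. With a small ensemble, BEMPS can be worse than random sampling by an unbounded factor.

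## 1 Introduction

Active learning (AL) saves annotation effort by choosing which inputs to label. The BEMPS method of Tan, Du and Buntine [1] chooses the input whose label is expected to improve a strictly proper score the most. They prove convergence when this expectation is taken under the posterior. Their implementation instead trains five networks after each acquisition and looks ahead by reweighting them with Bayes' theorem. How many labels does this substitution cost, and how large must the ensemble be for the cost to disappear?

Two answers suggest themselves. The ensemble is redrawn in every round, so its errors might average out. Failing that, $E\gg d$ draws estimate a $d$-dimensional Gaussian covariance with small relative error in all directions, which might be enough. Both answers are wrong. Maximising over the pool favours inputs whose correlation with the test labels is an accident of the current ensemble, and this bias returns in every round.

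Our first contribution is a convergence theorem for BEMPS with an ensemble of any fixed size. Our second is an explicit bound on its loss of efficiency, valid for every pool, test distribution and true parameter. Our third is a family of pools attaining that bound in high dimension. Together with a refinement for very small ensembles, these determine the worst case in all regimes of $d$, $N$ and $E$.

## 2 Related work

BEMPS descends from expected loss reduction [2] and borrows its convergence argument from weighted MOCU [3]. Expected predictive information gain [4] coincides with its logarithmic case, and Huang et al. [5] treat general losses. The convergence theorems of [1, 3] give no rate and do not cover ensemble error.

With an exact posterior, the local form of BEMPS is the sequential design algorithm of Wynn and Fedorov [6, 7]. The optimal design constant that we use as a benchmark also governs active maximum likelihood estimation [8]. The best finite-budget guarantee we know for the exact greedy rule is due to Mussmann [9]. For Bayesian linear regression, he bounds its risk ratio by the maximum initial leverage plus $1.582$. Leverage vanishes as information accumulates, whereas the loss studied here persists.

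Monte Carlo error in acquisition has been studied from other angles. Balandat et al. [10] prove consistency of a knowledge gradient method when the number of samples grows with time. Kirsch [11] analyses the bias of finite-sample information scores. In linear bandits, Janz et al. [12] show that order $d\log n$ ensemble members recover the regret bound of Thompson sampling. We know of no earlier result giving the limiting efficiency of score-based AL with a fixed ensemble size.

The mechanism combines the optimiser's curse [13] with the spurious correlations familiar from ensemble filtering [14]. Our proofs use the standard efficiency inequality of optimal design [7], the log-determinant argument of Lai and Wei [15], and random coverings of the sphere in the manner of Rogers [16].

## 3 Mean proper scores from a finite ensemble

Let the pool $U\subset\mathbb R^d\setminus\{0\}$ be finite and span $\mathbb R^d$. Each input may be queried repeatedly, with independent labels. The model is
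$$\Pr(y=1\mid\theta,x)=p_\theta(x)=1/(1+e^{-\theta\cdot x}),$$
the prior is $\mathcal N(0,I)$, and labels are generated by a fixed parameter $\theta_r$. The test distribution $\Pr(x)$ is any distribution on $U$, for instance the uniform one on an estimation pool.

The scoring rule is specified by its convex function $G$. We assume that $G$ is continuous on $[0,1]$, and twice continuously differentiable with $G''>0$ on $(0,1)$. This covers both CoreLog and CoreMSE of [1]. For labelled data $L$, the cost and the acquisition function are
$$Q_S(L)=\mathbb E_{x}\big[\mathbb E_{\theta\mid L}\,G(p_\theta(x))-G(\mathbb E_{\theta\mid L}\,p_\theta(x))\big],$$
$$\Delta Q_S(x\mid L)=Q_S(L)-\mathbb E_{y\mid L,x}\,Q_S(L\cup\{(x,y)\}).$$

In each round, **$E$-member BEMPS** draws $\theta_1,\dots,\theta_E$ independently from the posterior. It computes $\Delta Q_S$ with the uniform distribution on these draws in place of the posterior, and queries any maximiser. This is Algorithms 1 and 2 of [1] with a perfect sampler. We evaluate the resulting data $L_n$ under the exact posterior, so the ensemble affects only the choice of queries.

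### 3.1 Convergence for Every Ensemble Size

Put $v_x=p_{\theta_r}(x)(1-p_{\theta_r}(x))$ and $u_x=\sqrt{v_x}\,x$. For a distribution $\xi$ on $U$, define
$$M(\xi)=\sum_x\xi_xu_xu_x^\top,\qquad W=\frac12\sum_x\Pr(x)\,G''(p_{\theta_r}(x))\,v_x^2\,xx^\top,$$
$$\phi=\inf_{\xi:\,M(\xi)\succ0}\operatorname{tr}\big(WM(\xi)^{-1}\big).$$
Let $M_n=M(\xi_n)$, where $\xi_n$ gives the frequencies of the first $n$ queries.

Write $m=E-1$ and $\Gamma=\frac1m\sum_{j=1}^mz_jz_j^\top$. Throughout, $z$ and the $z_j$ are independent standard Gaussian vectors. Let $\kappa(M,W)$ be the law of the vector $u_x$ that maximises
$$|W^{1/2}M^{-1/2}\,\Gamma\,M^{-1/2}u_x|,$$
identifying vectors that agree up to sign. All proofs are in Appendix A.

**Lemma 1 (Convergence with a finite ensemble).** *For $E$-member BEMPS with $E\ge2$, the following hold almost surely.*

1. *$\limsup_n\|M_n^{-1}\|\le K$, for a constant $K$ that does not depend on $\Pr(x)$.*
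2. *The posterior concentrates at $\theta_r$, and $nQ_S(L_n)=\operatorname{tr}(WM_n^{-1})+o(1)$.*
3. *Given the past, the law of $u_{x_{n+1}}$ is $\kappa(M_n,W)+o(1)$.*

*Part 2 holds for any acquisition rule under which $\|M_n^{-1}\|$ is eventually bounded. The law $\kappa(M,W)$ is continuous in $M\succ0$ and nonzero $W\succeq0$.*

### 3.2 The Price of the Ensemble

By part 2, the best learning curve among such rules is $\phi/n$, and its area grows as $\phi\log n$. We define the **price** of the ensemble by
$$\rho=\limsup_{n\to\infty}\frac{1}{\phi\log n}\sum_{t=1}^nQ_S(L_t)\ \ge1 .$$
A learning curve $\rho\phi/n$ needs $\rho$ times the optimal number of labels to reach a given cost.

For $N\ge d\ge2$, the pool size enters through
$$\ell=d\big(1-(eN)^{-2/(d-1)}\big)\asymp\min\{d,\log N\}.$$
For large $d$, this is close to $2\log N$ when $\log N\ll d$, and close to $d$ when $\log N\gg d$.

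**Theorem 1 (Efficiency guarantee).** *For every problem with at most $d$ parameters and at most $N$ inputs, almost surely*
$$\rho\le\left(1+\sqrt{\frac{d(\ell+2)}{E-1}}\right)^2 .$$

Fix $G$. Let $\rho^*(d,N,E)$ be the smallest almost sure bound on $\rho$ that holds for all these problems.

**Theorem 2 (Worst-case price).** *For all $N\ge d\ge2$ and $E\ge2$, with universal constants,*
$$\rho^*(d,N,E)\asymp1+\frac{d\,\min\{d,\log N\}}{E+\log d}.$$
*If $d\to\infty$ and $\min\{E,\log N\}/\log d\to\infty$, then*
$$\rho^*(d,N,E)=(1+o(1))\left(1+\sqrt{d\ell/E}\right)^2 .$$

So the worst-case price is bounded exactly when $E$ is at least of order $d\ell$. In the range $d\ll E\ll d\ell$, the ensemble's covariance is accurate in every direction, yet the price diverges. For scale, $d=768$ and $N=120{,}000$ give $d\ell\approx19{,}000$.

The formula has a simple reading. In coordinates where the posterior is standard Gaussian, an acquired query typically has length $\sqrt{d/n}$. Its component relevant to the test labels has length only $\sqrt{1/n}$. The best of $N$ candidates can gain a spurious correlation of $\sqrt{\ell/E}$, and this multiplies its *whole* length. The error relative to the useful signal is therefore $\sqrt{d\ell/E}$.

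## 4 Worst-case pools

**Directions.** For unit vectors $w_1,\dots,w_J$ spanning $\mathbb R^k$, put $\|y\|_*=\max_i|w_i\cdot y|$. Call them *$\lambda$-spread* if
$$\Pr\big(\|B^{-1/2}z\|_*^2\le k\lambda\big)\le k^{-3}$$
for every nonsingular $B=\sum_ib_iw_iw_i^\top$ with $b_i\ge0$ and $\sum_ib_i\le1$. However the labels are allocated, one of these directions is then likely to show a large fluctuation.

**Lemma 2 (Spread directions).** *For large $k$, the $k$ coordinate vectors are $\frac12\log k$-spread. For every $J\ge k^4$, there are $J$ vectors that are $\lambda$-spread with*
$$\lambda=(1-o(1))\,k\big(1-(J/k^3)^{-2/(k-1)}\big),$$
*where $o(1)\to0$ as $k\to\infty$, uniformly in $J$.*

**Pools.** Take $\lambda$-spread vectors and a unit vector $e_0$ orthogonal to them. Set
$$\tau=\big(\sqrt m+\sqrt{6\log k}\big)^2,\qquad \gamma=\big(1+\sqrt{k\lambda/\tau}\big)^{-1}.$$
Let $\theta_r=0$, and choose the $2J+1$ inputs $x=2u_x$ so that the vectors $u_x$ are
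$$e_0\qquad\text{and}\qquad\gamma e_0\pm w_i\quad(1\le i\le J).$$
The test distribution puts mass $1-\epsilon$ on the first input and spreads the rest uniformly. The remaining inputs are weakly relevant, but mostly measure nuisance directions. Rescale $G$ so that $G''(1/2)=8$, which changes neither the queries nor the price.

**Baselines.** We compare with the optimal design and with random sampling from $\Pr(x)$. Below, $o_\epsilon(1)$ tends to zero with $\epsilon$ for a fixed pool and ensemble size.

**Theorem 3 (Cost on the hard pools).** *On this pool, $\phi=1+o_\epsilon(1)$. Almost surely, random sampling has $nQ_S(L_n)\to k+1$, while $E$-member BEMPS has*
$$\liminf_n\ nQ_S(L_n)\ge\frac1{\gamma^2+2k^{-3}}-o_\epsilon(1).$$

This lower bound concerns every late point of the learning curve, not only its area. With the directions of Lemma 2, BEMPS loses to random sampling by a factor of order at least $\min\{d,\log N\}/(E+\log d)$. For five members and an exponentially large pool, that factor is $d/\log d$.

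## 5 Conclusion

A finite ensemble preserves the convergence of BEMPS and its $1/n$ rate, but can change the constant greatly. Worst-case efficiency requires order $d\min\{d,\log N\}$ members, and no choice of smooth score with positive curvature lowers this requirement.

The theory has limits. It treats binary logistic models, permits repeated queries, and lets $n$ grow with the problem fixed, so it does not predict small-budget results for deep networks. The upper bounds concern the area under the learning curve. When $E$ or $\log N$ is $O(\log d)$, we determine only the order of the price.

Tan et al. observed that their diverse batches outperform single acquisitions. Overfitting of the maximiser to the ensemble is one possible explanation, but we have not analysed their batch algorithm.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $\hat\theta_n$ be the posterior mode and $A_n=I+nM_n$. Write $n_x$ and $\bar y_x$ for the count and the mean label at $x$.

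**Step 1: the mode is bounded, under any rule.** The mode satisfies
$$\hat\theta_n+\sum_xn_x\big(p_{\hat\theta_n}(x)-\bar y_x\big)x=0.$$
Inputs queried finitely often contribute a bounded vector, say $-b$. For every other input, the strong law gives $\bar y_x\to p_{\theta_r}(x)$, so $b_x=\operatorname{logit}\bar y_x$ is eventually bounded. By the mean value theorem, $p_{\hat\theta_n}(x)-\bar y_x$ is a positive multiple of $\hat\theta_n\cdot x-b_x$.

Thus $\hat\theta_n$ is a positively weighted least squares solution of the system $\theta=b$, $\theta\cdot x=b_x$. Such a solution is a convex combination of the solutions of the nonsingular $d\times d$ subsystems [17]. Hence it is bounded.

In Steps 2–4, $n$ is large. The positive constants $c,C$ depend only on $U,G,E,\theta_r$ and $\limsup|\hat\theta_n|$.

**Step 2: the shape of the posterior.** Put $\zeta=A_n^{1/2}(\theta-\hat\theta_n)$. Its negative log density is convex and minimal at $0$. On $|\zeta|\le1$ the parameter $\theta$ is bounded, so the Hessian in $\zeta$ lies between $cI$ and $CI$. Consequently the density is at least $c$ on the unit ball, and at most $Ce^{-c|\zeta|}$ everywhere.

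**Step 3: uncertain inputs are often chosen.** Let $\bar p_x$ and $c_{xx'}$ be the means and covariances of the ensemble's predictions. The label of $x$ moves the prediction at $x'$ by $c_{xx'}/\bar p_x$ or by $-c_{xx'}/(1-\bar p_x)$. Taylor's theorem gives the ensemble's score as
$$\widehat{\Delta Q}(x)=\frac12\sum_{x'}\Pr(x')\,G''(q_{xx'})\,\frac{c_{xx'}^2}{\bar p_x(1-\bar p_x)},\tag{1}$$
with $q_{xx'}$ in the range of the ensemble's predictions at $x'$.

Put $a_x=A_n^{-1/2}x$. Let $x_1$ maximise $|a_x|$, and let $x_2$ maximise $\Pr(x)|a_x|^2$. Choose a unit vector $\omega$ with $|\omega\cdot a_{x_i}|\ge|a_{x_i}|/\sqrt2$ for $i=1,2$. Call the round *good* if the members satisfy
$$\Big|\zeta_j-\frac{j}{2E}\,\omega\Big|\le\frac1{20E}\qquad(1\le j\le E).$$
By Step 2, this has conditional probability at least $c$.

In a good round, the predictions at each $x_i$ are monotone in $j$, with gaps at least $c|a_{x_i}|$. Writing the covariance as a sum over pairs of members gives $|c_{x_1x_2}|\ge c|a_{x_1}||a_{x_2}|$. Also $|c_{xx'}|\le C|a_x||a_{x'}|$ for all $x,x'$. By (1),
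$$\widehat{\Delta Q}(x_1)\ge c|a_{x_1}|^2\Pr(x_2)|a_{x_2}|^2,\qquad \widehat{\Delta Q}(x)\le C|a_x|^2\Pr(x_2)|a_{x_2}|^2 .$$
The chosen input therefore has $|a_x|^2\ge c|a_{x_1}|^2$. Since $U$ spans, this is at least $c\|A_n^{-1}\|$.

**Step 4: information grows linearly.** By the martingale strong law, at least $cn$ of the first $n$ rounds are good. Suppose a good round $t\le n$ chooses an input $x$ whose current count is $n_x\ge1$. Then
$$c\|A_n^{-1}\|\le c\|A_t^{-1}\|\le x^\top A_t^{-1}x\le C/n_x.$$
So each input is chosen in at most $1+C/\|A_n^{-1}\|$ good rounds, apart from finitely many initial ones. Summing over the pool gives $\|A_n^{-1}\|\le C/n$.

**Step 5: the Gaussian limit.** Suppose, under any rule, that $\|M_n^{-1}\|$ is eventually bounded. The negative log posterior has gradient $o(n)$ at $\theta_r$, by the martingale strong law. Its Hessian is at least a constant times $nI$ on any fixed ball. Hence $\hat\theta_n\to\theta_r$. The constants in Steps 2–4 can therefore be taken deterministic, which proves part 1.

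The Hessian in Step 2 now tends to $I$ uniformly on compact sets. By dominated convergence, the law of $\zeta$ tends to $\mathcal N(0,I)$ in total variation and in all moments. For $q$ in a compact subset of $(0,1)$ and $p\in[0,1]$,
$$0\le G(p)-G(q)-G'(q)(p-q)\le C(p-q)^2.$$
A second-order expansion of $Q_S$ is thus justified, and it gives part 2.

Along any subsequence with $M_n\to M$, the ensemble's parameter covariance, multiplied by $n$, converges in law to $\frac mEM^{-1/2}\Gamma M^{-1/2}$. By (1), jointly in $x$,
$$n^2\,\widehat{\Delta Q}(x)\ \Longrightarrow\ (m/E)^2\,|W^{1/2}M^{-1/2}\Gamma M^{-1/2}u_x|^2 .$$
The difference of two such limits, for vectors $u$ and $u'$, is a polynomial in $z_1,\dots,z_m$. When all $z_j=M^{1/2}y$, it is proportional to $|W^{1/2}y|^2\big((y\cdot u)^2-(y\cdot u')^2\big)$. It is therefore a nonzero polynomial unless $u=\pm u'$, so ties have probability zero. This proves both part 3 and the continuity of $\kappa$. ∎

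### A.2 Proof of Theorem 1

We write the proof in dimension $d$. The same estimates hold in any smaller dimension. Sums over time omit the finitely many $t$ with $M_t$ singular or $\|M_t^{-1}\|>K+1$.

At time $t$, put
$$\Sigma=(tM_t)^{-1},\qquad R=\operatorname{tr}(W\Sigma),\qquad H=\Sigma^{1/2}W\Sigma^{1/2}/R.$$
Then $\operatorname{tr}H=1$ and $Q_S(L_t)=(1+o(1))R$. Let $a$ range over the vectors $\Sigma^{1/2}u_x$. The law $\kappa$ selects the maximiser $\hat a$ of $|H^{1/2}\Gamma a|$. With expectations over $\Gamma$, define
$$g=\max_a|H^{1/2}a|^2,\quad F=\mathbb E|H^{1/2}\Gamma\hat a|,\quad \alpha^2=\mathbb E|H^{1/2}\hat a|^2,\quad\beta^2=\mathbb E|\hat a|^2 .$$

**A good query exists.** For nonsingular $M=M(\xi)$, Cauchy–Schwarz gives
$$R^2\le\operatorname{tr}(WM^{-1})\operatorname{tr}(W\Sigma M\Sigma)\le\operatorname{tr}(WM^{-1})\,Rg.$$
Hence
$$R\le\phi g.\tag{2}$$

**Two sums telescope.** Acquiring $a$ multiplies $R$ by $1-|H^{1/2}a|^2/(1+|a|^2)$, and multiplies $\det(tM_t)$ by $1+|a|^2$. Here $|a|^2=O(1/t)$, and both $tR$ and $\det M_t$ stay bounded away from $0$ and $\infty$. Along the acquired queries, therefore,
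$$\sum_{t\le n}|H^{1/2}a|^2=\log n+O(1),\qquad\sum_{t\le n}|a|^2=d\log n+O(1).$$
Replacing each term by its conditional mean changes these sums by convergent martingales, whose increments are $O(1/t)$. Replacing the conditional law by $\kappa$ costs $o(1/t)$ per term. Thus
$$\sum_{t\le n}\alpha_t^2=(1+o(1))\log n,\qquad\sum_{t\le n}\beta_t^2=(d+o(1))\log n.\tag{3}$$

**The selection error.** We first show that any $N$ unit vectors satisfy
$$\mathbb E\max_i(w_i\cdot z)^2\le\ell.\tag{4}$$
The ratios $b_i=(w_i\cdot z)^2/|z|^2$ are jointly independent of $|z|$. Each has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically below $\mathrm{Beta}(1,\frac{d-1}2)$. So $Y_i=-\frac{d-1}2\log(1-b_i)$ satisfies $\Pr(Y_i>y)\le e^{-y}$, and a union bound gives $\mathbb E\max_iY_i\le1+\log N$. Jensen's inequality gives $\mathbb E\max_ib_i\le1-(eN)^{-2/(d-1)}$, proving (4).

For a unit vector $\omega$,
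$$\Gamma\omega\overset{d}{=}\frac{\chi^2}{m}\,\omega+\frac{\chi}{m}\,z_\perp,\tag{5}$$
where $\chi^2$ has $m$ degrees of freedom and $z_\perp$ is an independent standard Gaussian in $\omega^\perp$. Split each $a$ into its components along and orthogonal to $\omega$. Cauchy–Schwarz and (4) then give
$$\mathbb E\max_a\frac{\big(a\cdot(\Gamma-I)\omega\big)^2}{|a|^2}\le\mathbb E\Big(\frac{\chi^2}m-1\Big)^2+\frac{\mathbb E\chi^2}{m^2}\,\ell=\frac{\ell+2}m .$$
Since $H$ is a convex combination of projections $\omega\omega^\top$, the same bound holds for $\mathbb E\max_a|H^{1/2}(\Gamma-I)a|^2/|a|^2$.

Jensen's inequality, with $\mathbb E\Gamma=I$, gives $\sqrt g\le F$. The triangle inequality and Cauchy–Schwarz bound $F$ from above, so
$$\sqrt g\le F\le\alpha+\beta\sqrt{(\ell+2)/m}.\tag{6}$$
Combining (2), (6), Minkowski's inequality and (3),
$$\sum_{t\le n}R_t\le\phi\Big(1+\sqrt{d(\ell+2)/m}+o(1)\Big)^2\log n.\qquad∎$$

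### A.3 The upper bounds in Theorem 2

Theorem 1 gives both upper bounds unless $m<\log d$, which we now assume. We keep the notation of A.2, and $C$ denotes universal constants. The idea is to exploit rare ensembles in which one member lies far out in a useful direction.

For any seminorm and unit vector $\omega$, Jensen's inequality gives $\mathbb E\|\Gamma\omega\|\ge\|\omega\|$. By (5) and the symmetry of $z_\perp$, we also have $\mathbb E\|\Gamma\omega\|\ge(\mathbb E\chi/m)\,\mathbb E\|z_\perp\|$. Since $\mathbb E\chi\ge\sqrt{2m/\pi}$, these imply
$$\mathbb E\|z\|\le3\sqrt m\;\mathbb E\|\Gamma\omega\|.$$

Let $a_0$ attain $g$. We apply this inequality twice. First take $\|y\|=\max_a|a\cdot y|$, with $\omega$ a top eigenvector of $H$. Then take $\|y\|=|H^{1/2}y|$, with $\omega=a_0/|a_0|$, and use $\mathbb E|H^{1/2}z|\ge\sqrt{2/\pi}$. The results are
$$\|H\|^{1/2}\,\mathbb E\max_a|a\cdot z|\le3\sqrt m\,F,\qquad |a_0|\le4\sqrt m\,F.\tag{7}$$

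Put $h=Ha_0/\sqrt g$. Then $h\cdot a_0=\sqrt g$, and $|h\cdot y|\le|H^{1/2}y|$ for all $y$. By (7), $1/|h|\le4\sqrt m\,F/\sqrt g$.

Now set $\omega=h/|h|$ and $\nu^2=\frac12\log d$. Form $\Gamma'$ by replacing $z_1$ with $z_1'=z_1+\nu\omega$, and let $\hat a'$ be its maximiser. We have
$$m\Gamma'=m\Gamma+\nu\,\omega z_1^\top+\nu\,z_1'\omega^\top,\qquad h\cdot\mathbb E[m\Gamma']a_0=(m+\nu^2)\sqrt g.$$
The triangle inequality and (7) give
$$(m+\nu^2)\sqrt g\le m\,\mathbb E|H^{1/2}\Gamma'\hat a'|\le(m+3\nu\sqrt m)F+\nu\,\mathbb E\big[|H^{1/2}z_1'|\,|\omega\cdot\hat a'|\big].$$

The shift has likelihood ratio $\Lambda=\exp(\nu\,\omega\cdot z_1-\nu^2/2)$, and
$$\mathbb E\big[\Lambda^2|H^{1/2}z_1|^2\big]=e^{\nu^2}\,\mathbb E|H^{1/2}(z+2\nu\omega)|^2\le\sqrt d\,(1+4\nu^2).$$
By Cauchy–Schwarz,
$$\mathbb E\big[|H^{1/2}z_1'|\,|\omega\cdot\hat a'|\big]=\mathbb E\big[\Lambda\,|H^{1/2}z_1|\,|\omega\cdot\hat a|\big]\le d^{1/4}\sqrt{1+4\nu^2}\;\frac{\alpha}{|h|}.$$

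Write $f=\sqrt m\,F/\nu$. Using $1\le m<2\nu^2$, the preceding bounds combine to give
$$g\le Cf\sqrt g+C\nu d^{1/4}\alpha f,\qquad\text{so}\qquad g\le C\big(f^2+\nu^2\sqrt d\,\alpha^2\big).$$
By (6), $f^2\le4\alpha^2+C\ell\beta^2/\log d$. Hence $g\le C(d\alpha^2+\ell\beta^2/\log d)$.

Now (2) and (3) give $\rho\le C(d+d\ell/\log d)$. Since $N\ge d$, we have $\ell\gtrsim\log d$, and so $\rho\le Cd\ell/\log d$. ∎

### A.4 Proof of Lemma 2

For coordinate vectors, at least $k/2$ of the $b_i$ are at most $2/k$. The probability in the definition is then at most
$$\Pr\big(\mathcal N(0,1)^2\le\log k\big)^{k/2}\le\exp(-k^{1/3}/2)\le k^{-3}$$
for large $k$.

For the second claim, define $r\in(0,1)$ by $(1-r^2)^{(k-1)/2}=k^3/J$. Since $J\ge k^4$, we have $1/k=o(r)$. A spherical cap $\{w:w\cdot y\ge r\}$, with $|y|=1$, has area at least that of its base. Its normalised area is therefore at least
$$(1-r^2)^{(k-1)/2}/(2k)=k^2/(2J).$$

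Take a $1/k$-net of the sphere with at most $(3k)^k$ points, and draw $J$ independent uniform unit vectors. The probability that some net point has an empty cap is at most $(3k)^ke^{-k^2/2}<1$. So there is a choice of the $w_i$ with $\|y\|_*\ge(r-1/k)|y|$ for all $y$.

The eigenvalues $\sigma_j$ of $B$ sum to at most $1$. For $q>0$, the map $\sigma\mapsto\log(1+2q/\sigma)$ is convex and decreasing. Hence
$$\mathbb E\,e^{-q|B^{-1/2}z|^2}=\prod_j(1+2q/\sigma_j)^{-1/2}\le(1+2qk)^{-k/2}.$$
Chernoff's bound gives $\Pr\big(|B^{-1/2}z|^2\le(1-\delta)k^2\big)\le e^{-k\delta^2/4}$. Taking $\delta=k^{-1/3}$ proves the claim with $\lambda=(1-\delta)k(r-1/k)^2$. ∎

### A.5 Proof of Theorem 3

With our normalisation, $W=M(\Pr)$. By Lemma 1, random sampling has $nQ_S(L_n)\to\operatorname{tr}I=k+1$.

As $\epsilon\to0$, we have $W\to e_0e_0^\top$. Every design has $M_{00}\le1$, and hence $(M^{-1})_{00}\ge1$. A nonsingular design with almost all its mass on $e_0$ approaches this bound. Thus $\phi\to1$.

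We first study $\kappa(M,e_0e_0^\top)$ for a nonsingular design matrix
$$M=\begin{pmatrix}M_{00}&b^\top\\ b&B\end{pmatrix},\qquad\mu=B^{-1}b,\qquad s(M)=M_{00}-b^\top B^{-1}b=\frac1{(M^{-1})_{00}}.$$
A draw from $\mathcal N(0,M^{-1})$ has the form $(\theta_0,\,-\mu\theta_0+B^{-1/2}z)$, where $\theta_0\sim\mathcal N(0,1/s)$. Therefore $M^{-1/2}\Gamma M^{-1/2}e_0$ is a positive multiple of $(1,Y)$, where
$$Y=Z-\mu,\qquad Z=\frac{\sqrt s}{\chi}\,B^{-1/2}z.$$
Up to this common multiple, $e_0$ scores $1$ and the best other query scores $\gamma+\|Y\|_*$. Write the chosen vector as $u=(u_0,u_\perp)$.

**The useful input is rarely chosen when $s$ is at least $\gamma^2$.** Anderson's inequality [18] states that translating a centred Gaussian cannot increase its probability of lying in a symmetric convex set. Apply it conditionally on $\chi$, and use the spread property:
$$\Pr(u=e_0)\le\Pr(\|Z\|_*\le1-\gamma)\le k^{-3}+\Pr\Big(\chi^2\ge\frac{sk\lambda}{(1-\gamma)^2}\Big).\tag{8}$$
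At $s=\gamma^2$, the last threshold equals $\tau$. The bound $\Pr(\chi^2\ge m+2\sqrt{my}+2y)\le e^{-y}$ of [19], with $y=3\log k$, gives $\Pr(\chi^2\ge\tau)\le k^{-3}$.

**The value of $s$ does not stay below $\gamma^2$.** By Sherman–Morrison, acquiring $u$ increases $n\,s(M_n)$ by $(u_0-\mu\cdot u_\perp)^2+O(1/n)$. For every vector in the pool,
$$(u_0-\mu\cdot u_\perp)^2\ge\gamma^2-2\gamma\,\mu\cdot u_\perp.$$
The chosen $u_\perp$ is a subgradient at $Y$ of the even convex function $\Psi(y)=\max\{1,\gamma+\|y\|_*\}$. Therefore
$$\mu\cdot u_\perp\le\Psi(Z)-\Psi(Z-\mu).$$
Given $\chi$, the vector $Z$ is symmetric, so the right side has nonpositive conditional mean. It follows that
$$\mathbb E(u_0-\mu\cdot u_\perp)^2\ge\gamma^2.\tag{9}$$

**Completing the proof.** By Lemma 1, $M_n$ eventually lies in a compact set of nonsingular matrices that does not depend on $\epsilon$. On that set, $\kappa(M,W)\to\kappa(M,e_0e_0^\top)$ uniformly as $\epsilon\to0$. Hence (8) and (9) hold for the actual conditional law of the query, with errors $o_\epsilon(1)+o(1)$.

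By (9) and the martingale strong law, $\liminf s(M_n)\ge\gamma^2-o_\epsilon(1)$. By (8) and the same law, the frequency of $e_0$ then has upper limit at most $2k^{-3}+o_\epsilon(1)$. All other queries have $u_0=\gamma$, so
$$\limsup s(M_n)\le\limsup\,(M_n)_{00}\le\gamma^2+2k^{-3}+o_\epsilon(1).$$
Finally, $\operatorname{tr}(WM_n^{-1})\ge(1-\epsilon)/s(M_n)$, and Lemma 1 gives the result. ∎

### A.6 The lower bounds in Theorem 2

For bounded $d$, the bound $\rho^*\ge1$ suffices, so let $d$ be large. The directions in Lemma 2 have $\lambda\le k$, which gives $\gamma\ge1/(k+1)$. Letting $\epsilon\to0$ in Theorem 3 shows that
$$\rho^*\ge\big(1-O(1/k)\big)\Big(1+\sqrt{k\lambda/\tau}\Big)^2\tag{10}$$
whenever $k+1\le d$ and $2J+1\le N$. For $k\asymp d$, we have $\tau\asymp E+\log d$.

If $d\le N<d^5$, use the coordinate vectors with $k=\lfloor(d-1)/2\rfloor$. Then $\lambda\asymp\log d\asymp\ell$.

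If $N\ge d^5$, use the second construction with $k=d-1$ and $J=\lfloor(N-1)/2\rfloor$. Concavity of $1-e^{-y}$ gives
$$\frac\lambda\ell\ge(1-o(1))\,\frac{\log(J/k^3)}{\log(eN)},$$
which is bounded below. In both cases, (10) has the claimed order.

If also $\min\{E,\log N\}/\log d\to\infty$, then $\lambda\ge(1-o(1))\ell$ and $\tau=(1+o(1))E$. So (10) matches Theorem 1 to leading order. ∎
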